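# Optimal Shadow Estimation of Matrix Elements for the Non-Orthogonal Quantum Eigensolver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the measurement cost of the shadow-based Non-Orthogonal Quantum Eigensolver (NOQE). In Hilbert space dimension $D$, Ren et al. estimate $K$ matrix elements to error $\epsilon$ from $\mathcal O(\log K\,\{\epsilon^{-2}+D\epsilon^{-1/3}\})$ shadows per state. We show that $\mathcal O(\epsilon^{-2}\log K+\epsilon^{-1}\sqrt{D\log K})$ shadows from the same circuits suffice. For every observable and confidence level, our estimator is optimal, up to constant factors in cost and precision, among all protocols that measure the reference states separately. We also find the optimal number of Clifford shadows for estimating $\mathrm{Tr}(O\rho\sigma)$ on arbitrary pure states when $\mathrm{Tr}(O^2)\le B$. It is $\Theta(\epsilon^{-2}+\sqrt D/\epsilon+\min\{D,B/\epsilon^2\})$. Finally, adaptive single-copy measurements go below this limit, using $o(D)$ copies when $B=D$ and $\epsilon^2D\to\infty$.

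## I. Introduction

Quantum computers can represent strongly correlated electronic states, but extracting energies from them takes many measurements. The NOQE [2] avoids the optimization loop of variational algorithms by diagonalizing the Hamiltonian in the span of $M$ reference states. Its quantum cost lies in estimating the overlap and Hamiltonian matrices of these states.

Ren et al. [1] proposed to measure each reference on its own with classical shadows [3] and to combine the records classically. Their main theoretical result concerns pure states $\rho,\sigma$ and observables with $\|O\|\le1$ and $\mathrm{Tr}(O^2)\le B$. With third-order U-statistics, $K$ functions $\mathrm{Tr}(O\rho\sigma)$ are estimated from

$$
n=\mathcal O\!\left(\log K\left\{\frac1{\epsilon^2}+\frac{D^{5/6}B^{1/6}}{\epsilon^{1/3}}\right\}\right)\tag{1}
$$

shadows. Their first-order estimator has $\sqrt{BD}/\epsilon$ as its second term. Overlaps have $B=D$, so both bounds are linear in $D$ for NOQE. The construction has since been used for non-orthogonal variational simulation [4]. Amplitude estimation improves the dependence on $\epsilon$ [5], but it runs two preparation circuits and their inverses coherently.

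Several related problems are better understood. Grier, Pashayan and Schaeffer [6] estimate linear functions of a pure state from $\mathcal O(\epsilon^{-2}+\sqrt{BD}/\epsilon)$ Clifford shadows. Anshu, Landau and Liu [7] proved that $\mathrm{Tr}(\rho\sigma)$ costs $\Theta(\epsilon^{-2}+\sqrt D/\epsilon)$ copies under local operations and classical communication (LOCC).

The closest work is by Arunachalam and Schatzki [8]. They estimate $|\langle\psi|O|\phi\rangle|^2$ from $\mathcal O(\epsilon^{-2}+\sqrt B/\epsilon)$ copies, where eigenvalues of modulus below $\epsilon/2$ may be omitted from $B$. Their measurements act jointly on many copies, depend on $O$, and do not give the phases that NOQE needs. Their lower bound matches for flat spectra and leaves a gap of up to $\epsilon^{-1/2}$ in general.

In this work we improve Eq. (1) in three ways.

1. For NOQE, we obtain the complex matrix elements at the rate of Ref. [8] from single-copy measurements that do not depend on $O$. The dimension-dependent term carries only $\sqrt{\log K}$, and we prove a matching lower bound for each observable.
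2. For arbitrary pure states, we replace Eq. (1) by the optimal rate for Clifford shadows.
3. We show that adaptive single-copy measurements beat that rate.

The first result uses the vacuum as a phase reference. Huggins et al. [9] used this idea for overlaps with classically known states (see also [10, 11]), and Ref. [1] already prepares the required states. The second uses U-statistics of logarithmic order, in the spirit of the self-avoiding-walk estimators of Hopkins and Steurer [12]. Shadow U-statistics for trace powers are analyzed in Refs. [13, 14], and Ref. [15] uses a rough first estimate to reduce variance in tomography.

Section II fixes the setting. Section III treats NOQE, and Sec. IV treats arbitrary pure states. Section V compares costs, Sec. VI discusses noise, and Sec. VII concludes. The proofs are in the appendices.

## II. NOQE Framework and Shadow Tomography

### A. Matrix elements

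Let $|\psi_1\rangle,\dots,|\psi_M\rangle$ be states of $N$ qubits, with $D=2^N$. The NOQE energies solve $\mathbf H\vec c=E\,\mathbf S\vec c$, where

$$
H_{ij}=\langle\psi_i|H|\psi_j\rangle,\qquad S_{ij}=\langle\psi_i|\psi_j\rangle .
$$

The references lie in a known sector orthogonal to the vacuum $|0\rangle$, such as a sector of fixed electron number. We write $\Pi$ for its projector and $d<D$ for its dimension. A number-conserving ansatz circuit, applied to a GHZ-type input, prepares [1]

$$
|\psi_i^R\rangle=\frac{|0\rangle+|\psi_i\rangle}{\sqrt2}.
$$

Throughout, observables are Hermitian with operator norm $\|O\|\le1$, and $\|\cdot\|_F$ is the Frobenius norm. We want $K$ quantities, all within $\epsilon\le1$, with failure probability at most $\delta\le1/3$. We set

$$
\ell=\log(K/\delta).
$$

The requested quantities must not depend on the outcomes, but they need not be known during the measurements. All implicit constants are absolute.

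### B. Classical shadows

A Clifford shadow of $\rho$ is $\hat\rho=(D+1)U^\dagger|b\rangle\langle b|U-I$. Here $U$ is a fresh uniformly random Clifford unitary, and $b$ is the outcome of measuring $U\rho U^\dagger$ in the computational basis. For every density matrix, $\mathbb E\hat\rho=\rho$ and $\mathrm{Var}\,\mathrm{Tr}(X\hat\rho)\le3\,\mathrm{Tr}(X^2)$ for Hermitian $X$ [3].

Write the mean of $n$ shadows as $\bar\rho=\rho+\Delta$. Splitting a complex matrix $X$ into Hermitian and anti-Hermitian parts gives

$$
\mathbb E\Delta=0,\qquad \mathbb E|\mathrm{Tr}(X\Delta)|^2\le\nu\|X\|_F^2,\qquad \nu=3/n.\tag{2}
$$

Our upper bounds use no other property of Clifford shadows.

## III. Applying the Vacuum Reference to NOQE

### A. Postprocessing: estimating state vectors

From a shadow $\hat\rho$ of $|\psi_i^R\rangle$ we keep the vector $X=2\Pi\hat\rho|0\rangle$. By Eq. (2),

$$
\mathbb EX=\psi_i,\qquad \mathbb E|\langle u|X-\psi_i\rangle|^2\le12\|u\|^2\quad\text{for all }u.\tag{3}
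$$

Let $\bar X=\psi_i+\xi$ and $\bar X'=\psi_j+\xi'$ be independent means of $n$ such vectors. The error of $\langle\bar X|O|\bar X'\rangle$ is the sum of the uncorrelated terms $\langle\xi|O|\psi_j\rangle$, $\langle\psi_i|O|\xi'\rangle$ and $\langle\xi|O|\xi'\rangle$. Hence

$$
\mathbb E\big|\langle\bar X|O|\bar X'\rangle-\langle\psi_i|O|\psi_j\rangle\big|^2\le\frac{24}n+\frac{144\,\|\Pi O\Pi\|_F^2}{n^2}.\tag{4}
$$

A product of two estimated density matrices has an extra factor $D$ in the last term. Moreover, Ref. [1] obtains $H_{ij}$ by dividing by an overlap, which amplifies the error for nearly orthogonal references. No division occurs here.

### B. Sample complexity

Taking medians of the estimator in Eq. (4) would multiply the whole cost by $\ell$. Appendix B gives a better way to raise the confidence.

Let $B_t(O)$ be the sum of $\lambda^2$ over the eigenvalues $\lambda$ of $\Pi O\Pi$ with $|\lambda|\ge t$. Thus $B_t(O)\le\min\{d,\mathrm{Tr}(O^2)\}$.

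**Theorem 1.** Any $K$ matrix elements $\langle\psi_i|O|\psi_j\rangle$ whose observables satisfy $B_{\epsilon/2}(O)\le B$ can be estimated within $\epsilon$, with probability at least $1-\delta$, from

$$
n=\mathcal O\!\left(\frac{\ell}{\epsilon^2}+\frac{\sqrt{B\ell}}{\epsilon}\right)
$$

Clifford shadows of each $|\psi_i^R\rangle$. In particular, this holds for all entries of $\mathbf H$ and $\mathbf S$ with $B=d$ and $K=2M^2$.

### C. Optimality

Consider two laboratories. The first holds $n$ registers, each in a state $a|0\rangle+b|\psi\rangle$ with prescribed coefficients that may vary between registers. This includes all three kinds of states used in Ref. [1]. The second holds $n$ such registers for $|\phi\rangle$. Both know $O$, may measure their own registers jointly, and may exchange any number of classical messages.

**Theorem 2.** Fix $O$ with $\|\Pi O\Pi\|=1$, and let $\epsilon\le1/8$ and $\ell=\log(1/\delta)$. Suppose such a protocol estimates $\langle\psi|O|\phi\rangle$ within $\epsilon$, with probability at least $1-\delta$, for all unit vectors $\psi,\phi$ in the sector. Then

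$$
n=\Omega\!\left(\frac{\ell}{\epsilon^2}+\frac{\sqrt{B_{8\epsilon}(O)\,\ell}}{\epsilon}\right).
$$

For every $O$, this bound at precision $\epsilon$ matches Theorem 1 at precision $16\epsilon$. For overlaps, $B_t(I)=d$ for all $t\le1$, and the two bounds match at the same precision.

## IV. Bilinear Functions of Arbitrary Pure States

We now return to the setting of Eq. (1), where no phase reference is given. Let $\rho=|\psi\rangle\langle\psi|$, $\sigma=|\phi\rangle\langle\phi|$ and $\mathrm{Tr}(O^2)\le B$, with $1\le B\le D$. The plan is to learn a substitute for the vacuum from the data.

### A. Anchors

Call a Hermitian matrix $Y$ a **$p$-anchor** for $\psi$ if $y=\langle\psi|Y|\psi\rangle$ is nonzero and

$$
\|Y\psi\|^2\le y^2/p,\qquad \|Y\|_F^2\le y^2/p^2.\tag{5}
$$

Necessarily $p\le1$, and the property is preserved when $p$ is decreased or $Y$ is rescaled. For example, $|0\rangle\langle0|$ is a $\tfrac12$-anchor for $\psi_i^R$. Since $\rho Y\rho=y\rho$, we estimate $f=\mathrm{Tr}(O\rho\sigma)$ by

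$$
\hat f=\frac{\mathrm{Tr}(O\bar\rho_1Y\bar\rho_2\bar\sigma)}{\mathrm{Tr}(Y\bar\rho_3)},\tag{6}
$$

where the four means come from separate batches of fresh shadows.

### B. Sample complexity with U-statistics of logarithmic order

We obtain an anchor from $m$ further batches through the weighted U-statistic

$$
Y=\frac1{m!}\sum_{\pi\in S_m}A\bar\rho_{\pi(1)}A\bar\rho_{\pi(2)}\cdots A\bar\rho_{\pi(m)}A .\tag{7}
$$

The weight $A$ is $I$ or $|O|$, and $m$ is at most logarithmic in $D$.

**Theorem 3.** Any $K$ functions $\mathrm{Tr}(O\rho\sigma)$ of pure states can be estimated within $\epsilon$, with probability at least $1-\delta$, from

$$
n=\mathcal O\!\left(\ell\left\{\frac1{\epsilon^2}+\frac{\sqrt D}{\epsilon}+\min\Big(D,\frac B{\epsilon^2}\Big)\right\}\right)\tag{8}
$$

Clifford shadows of each state. The postprocessing is polynomial in $D$, $n$ and $K$. Conversely, let $\epsilon\le1/32$. In the worst case over $O,\rho,\sigma$, every estimator based on Clifford shadows needs a constant times the expression in braces, even for $K=1$ and $\delta=1/3$.

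The terms $\sqrt{BD}/\epsilon$ and $D^{5/6}B^{1/6}\epsilon^{-1/3}$ of Ref. [1] are weighted geometric means of $D$ and $B/\epsilon^2$, whereas Eq. (8) contains their minimum. For $B=\sqrt D$ and constant $\epsilon$, the better of the two earlier bounds is $D^{3/4}$ and ours is $D^{1/2}$.

### C. Adaptive measurements

When $B=D$, Theorem 3 requires $\Omega(D)$ Clifford shadows. Adaptive measurements can find an anchor with fewer copies.

Measure several copies in one random basis and keep the span of the observed basis vectors. The weight of $\psi$ per dimension in this subspace is about twice its original value. Repeating inside the new subspace doubles it again. Appendix E makes this precise.

**Theorem 4.** Let $L=\log_2(\epsilon^2D)\ge4$. There is an adaptive single-copy measurement of

$$
n=\mathcal O\big(\ell\,D\sqrt L\;2^{-\sqrt L}\big)
$$

copies of each pure state from which any $K$ functions $\mathrm{Tr}(O\rho\sigma)$ can be estimated within $\epsilon$, with probability at least $1-\delta$. Each state is measured without knowledge of the observables or of the other states.

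Taking $\sigma=\rho$ gives the same sublinear cost for ordinary expectation values. The measurements use Haar-random bases, and we do not claim efficient circuits for them.

## V. Measurement Reduction

The table lists copies per state, up to constant factors.

| Task | Ref. [1], third order | This work | Optimality |
|---|---|---|---|
| NOQE matrices | $\ell(\epsilon^{-2}+D\epsilon^{-1/3})$ | $\ell\epsilon^{-2}+\sqrt{d\ell}/\epsilon$ | All LOCC protocols, in $d,\epsilon,\delta$ |
| $\mathrm{Tr}(O\rho\sigma)$, Clifford shadows | Eq. (1) | Eq. (8) | All estimators, in $D,B,\epsilon$ |
| $\mathrm{Tr}(O\rho\sigma)$, adaptive, $B=D$ | Not treated | $\ell D\sqrt L\,2^{-\sqrt L}$ | Not claimed |

Reference [1] bounds the total cost of the Hadamard-test NOQE by $M^2\,\mathrm{polylog}(D)/\epsilon^2$. Ignoring logarithms, its shadow bound is the smaller one when $D\lesssim M\epsilon^{-5/3}$. Theorem 1 extends this range to $d\lesssim M^2\epsilon^{-2}$.

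## VI. Behavior under Preparation Noise

Suppose the device prepares an arbitrary density matrix $\tilde\rho_i$ in place of $|\psi_i^R\rangle$, while the Clifford measurement is ideal. Put $\tilde\psi_i=2\Pi\tilde\rho_i|0\rangle$. For a unit vector $u$ in the sector,

$$
|\langle u|\tilde\rho_i|0\rangle|^2\le\langle u|\tilde\rho_i|u\rangle\langle0|\tilde\rho_i|0\rangle\le\tfrac14 ,
$$

so $\|\tilde\psi_i\|\le1$. Equation (3) holds with mean $\tilde\psi_i$. The proof of Theorem 1 therefore applies to $\langle\tilde\psi_i|O|\tilde\psi_j\rangle$.

These are the exact NOQE matrices of the vectors $\tilde\psi_i$. If the vectors are linearly independent, the energies remain variational upper bounds, apart from sampling error.

Suppose further that $\tilde\rho_i=(1-\gamma_i)|\psi_i^R\rangle\langle\psi_i^R|+\gamma_i\omega_i$, with $\gamma_i<1$ and $\Pi\omega_i|0\rangle=0$. Global depolarizing noise is an example. Then $\tilde\psi_i=(1-\gamma_i)\psi_i$, so the span and the energies are unchanged.

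## VII. Summary and Outlook

The circuits of the shadow-based NOQE admit postprocessing whose cost grows as the square root of the dimension. This cost is still exponential in $N$. By Theorem 2, a further reduction must use structure in the references or quantum operations that couple them.

For arbitrary pure states, we determined the cost of Clifford shadow estimation at constant confidence and showed that adaptivity lowers it. We have not optimized the dependence on $\ell$ in Theorem 3, and we prove no lower bound matching Theorem 4. Our constants are large, so Eq. (4) is the natural estimator for small molecules.

# Appendix

Appendix A collects the external results we use. Appendices B and C prove Theorems 1 and 2. Appendix D analyzes anchors and proves Theorem 3. Appendix E proves Theorem 4.

## Appendix A: Preliminaries

Applying Eq. (2) to each entry shows that, for fixed matrices $P,Q$,

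$$
\mathbb E\|P\Delta Q\|_F^2\le\nu\|P\|_F^2\|Q\|_F^2.\tag{A1}
$$

Medians of complex numbers are taken separately for the real and imaginary parts. If a procedure has error at most $\epsilon/2$ with probability $0.9$, the median of $\mathcal O(\ell)$ repetitions has error at most $\epsilon$ with probability $1-\delta/K$. It therefore suffices to prove the upper bounds in Theorems 3 and 4 for one function and success probability $0.9$.

**Mean estimation** (Lugosi and Mendelson [16]). Consider $n$ i.i.d. real random vectors with mean $\theta$ and covariance $\Sigma$. For $n\ge C\log(2/\delta')$, there is an estimator, not depending on the distribution, such that with probability at least $1-\delta'$,

$$
\|\hat\theta-\theta\|^2\le C\,\frac{\mathrm{Tr}\,\Sigma+\|\Sigma\|\log(2/\delta')}{n}.\tag{A2}
$$

**Bombieri's inequality** [17]. If $g,g'$ are homogeneous polynomials and $z$ is a standard complex Gaussian vector, then

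$$
\mathbb E|g(z)g'(z)|^2\ge\mathbb E|g(z)|^2\;\mathbb E|g'(z)|^2.\tag{A3}
$$

This is the usual statement, since $\mathbb E|g|^2$ is $(\deg g)!$ times the squared Bombieri norm. Rescaling the variables extends it to any diagonal covariance.

## Appendix B: Shadow Estimation of NOQE Matrix Elements

### B.1. Selecting batches

The following lemma adapts the barrier method of Refs. [18, 19].

**Lemma 5.** Let $x_1,\dots,x_k$ be i.i.d. vectors with $\Sigma=\mathbb E\,x_ax_a^\dagger\preceq I$ and $\mathrm{Tr}\,\Sigma\le R$, where $R>0$. With probability at least $1-e^{-k/200}$, there is a set $\mathcal G$ of at least $0.9k$ indices with

$$
\Big\|\sum_{a\in\mathcal G}x_ax_a^\dagger\Big\|\le100R+200k .
$$

*Proof.* We inspect the vectors in order. Let $A_t$ be the sum of $x_ax_a^\dagger$ over those retained among the first $t$, and put $u_t=100R+200t$. We maintain

$$
A_t\prec u_tI,\qquad \Phi_t:=\mathrm{Tr}[\Sigma(u_tI-A_t)^{-1}]\le0.01 .
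$$

Both conditions hold at $t=0$.

Let $T=(u_{t+1}I-A_t)^{-1}$. Since $(u_tI-A_t)^{-1}\succeq T+200T^2$,

$$
\mathrm{Tr}(\Sigma T)+200\,\mathrm{Tr}(\Sigma T^2)\le\Phi_t .
$$

Retain $x=x_{t+1}$ if $x^\dagger Tx\le1/2$ and $x^\dagger T^2x\le100\,\mathrm{Tr}(\Sigma T^2)$. By Markov's inequality, rejection has conditional probability at most $0.03$.

If $x$ is rejected, then $\Phi_{t+1}=\mathrm{Tr}(\Sigma T)\le\Phi_t$. If it is retained, then $A_{t+1}\prec u_{t+1}I$ because $x^\dagger Tx<1$. The Sherman–Morrison formula and $\Sigma\preceq I$ give

$$
\Phi_{t+1}=\mathrm{Tr}(\Sigma T)+\frac{x^\dagger T\Sigma Tx}{1-x^\dagger Tx}\le\mathrm{Tr}(\Sigma T)+200\,\mathrm{Tr}(\Sigma T^2)\le\Phi_t .
$$

The number of rejections is dominated by a $\mathrm{Binomial}(k,0.03)$ variable. Hoeffding's inequality completes the proof. ∎

### B.2. Final result: proof of Theorem 1

Replace $O$ by $\Pi O\Pi$ and delete the eigenvalues of modulus below $\epsilon/2$. This changes the target by at most $\epsilon/2$ and ensures $\|O\|_F^2\le B$.

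By splitting the data in half, we may assume independent samples $X_1,\dots,X_n$ and $X_1',\dots,X_n'$ obeying Eq. (3). Their means $\psi,\phi$ have norm at most one. Set $k=\lceil200\log(3K/\delta)\rceil$ and assume $n\ge24k$. The estimator has four steps.

1. Divide the first sample into $k$ batches of size $\lfloor n/k\rfloor$, with means $\bar X_a$. Put $x_a=O\bar X_a$.
2. Among index sets $\mathcal G$ of size at least $0.9k$, choose one minimizing $\Gamma=\|\sum_{a\in\mathcal G}x_ax_a^\dagger\|$. There are at most $2^k=(K/\delta)^{\mathcal O(1)}$ candidates.
3. Apply the estimator of Eq. (A2) to the $n$ vectors $(\langle x_a|X_j'\rangle)_{a\in\mathcal G}$, regarded as real vectors. Call the result $\hat\theta$.
4. Output the median of the coordinates $\hat\theta_a$.

Each batch mean has covariance at most $sI$, where $s=24k/n\le1$. Thus $\mathbb E\,x_ax_a^\dagger\preceq2I$, with trace at most $1+sB$. Lemma 5, applied to $x_a/\sqrt2$, gives

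$$
\Gamma=\mathcal O(k+Bk/n)
$$

except with probability $\delta/(3K)$.

Now condition on the first sample. The vectors in step 3 are i.i.d., and their mean has coordinates $\theta_a=\langle x_a|\phi\rangle$. For a unit vector $u$ we have $\|\sum_au_ax_a\|^2\le\Gamma$. By Eq. (3), their covariance therefore has norm at most $12\Gamma$, in real dimension at most $2k$. Equation (A2) gives $\|\hat\theta-\theta\|^2=\mathcal O(\Gamma k/n)$, except with probability $\delta/(3K)$. Consequently, all but $k/10$ coordinates satisfy $|\hat\theta_a-\theta_a|=\mathcal O(\sqrt{\Gamma/n})$.

Finally, the $k$ events $|\langle x_a|\phi\rangle-\langle\psi|O|\phi\rangle|>10\sqrt s$ are independent, and each has probability at most $0.01$. At most $k/10$ of them occur, except with probability $\delta/(3K)$.

Outside the three failure events, at most $0.2k$ of the at least $0.9k$ coordinates are exceptional. The median then has error

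$$
\mathcal O\big(\sqrt s+\sqrt{\Gamma/n}\big)=\mathcal O\big(\sqrt{k/n}+\sqrt{Bk}/n\big).
$$

This is at most $\epsilon/2$ for the stated $n$. A union bound over the $K$ elements proves Theorem 1. ∎

## Appendix C: Lower Bound for Separate Measurements

Let $|1\rangle,\dots,|d\rangle$ be an eigenbasis of $\Pi O\Pi$ in the sector, with eigenvalues $\lambda_x$ and $|\lambda_1|=1$.

### C.1. The term $\ell/\epsilon^2$

Take $\phi=|1\rangle$, and let $\psi$ be $|1\rangle$ or $e^{i\theta}|1\rangle$, where $\sin(\theta/2)=2\epsilon$. The two targets differ by $4\epsilon$. The two possible states of a register have squared overlap

$$
\big||a|^2+|b|^2e^{i\theta}\big|^2\ge1-4\epsilon^2 .
$$

Helstrom's bound requires $(1-4\epsilon^2)^n\le4\delta(1-\delta)$. Hence $n=\Omega(\ell/\epsilon^2)$.

### C.2. Two hypotheses

For the second term, we modify the hard instance of Ref. [7] by weighting the directions according to the spectrum of $O$. We then bound acceptance probabilities from one side only, as in Ref. [20].

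Only a binary test derived from the protocol will be used. By a constant number of repetitions and a majority vote, we may therefore assume $\delta\le10^{-4}$. If $B_{8\epsilon}(O)\le3\cdot10^4\ell$, the theorem follows from Sec. C.1. Otherwise, after possibly replacing $O$ by $-O$, the set $\mathcal X=\{x\ne1:\lambda_x\ge8\epsilon\}$ satisfies

$$
\beta:=\sum_{x\in\mathcal X}\lambda_x^2\ge B_{8\epsilon}(O)/3\ge10^4\ell .
$$

Define

$$
\mu=\sum_{x\in\mathcal X}\lambda_x,\qquad \pi_x=\frac{\lambda_x}\mu,\qquad v=\sum_{x\in\mathcal X}\pi_x^2=\frac\beta{\mu^2},\qquad \eta=\frac{8\epsilon\mu}\beta .
$$

Since $8\epsilon\mu\le\beta\le\mu$, we have

$$
\eta\le1,\qquad v\le\frac1\beta,\qquad \pi_x\le\sqrt{\frac v\beta}\le\frac1\beta,\qquad \eta\sqrt v=\frac{8\epsilon}{\sqrt\beta}.\tag{C1}
$$

Let $z$ be a complex Gaussian vector supported on $\mathcal X$, with independent coordinates of variances $\pi_x$. Under hypothesis 0, $z'$ is an independent copy of $z$. Under hypothesis 1, $z'=e^{i\theta}z$ with uniform $\theta$. Writing $\hat z=z/\|z\|$, set

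$$
\psi=\sqrt{1-\eta}\,|1\rangle+\sqrt\eta\,\hat z,\qquad \phi=\sqrt{1-\eta}\,|1\rangle+\sqrt\eta\,\hat z'.
$$

The protocol estimates

$$
T=|\langle\psi|O|\phi\rangle-(1-\eta)\lambda_1|=\eta\,|\langle\hat z|O|\hat z'\rangle|
$$

within $\epsilon$. Our test accepts when the estimate is at most $3\epsilon$. It errs with probability at most $\delta$ whenever $T\le2\epsilon$ or $T>4\epsilon$.

For independent exponential variables $E_x$ of mean one and nonnegative weights $w_x$ summing to one,

$$
\mathbb E\,e^{q(\sum_xw_xE_x-1)}\le e^{q^2\sum_xw_x^2}\qquad\text{if }|q|\max_xw_x\le\tfrac12.\tag{C2}
$$

This follows from $-u-\log(1-u)\le u^2$ for $|u|\le1/2$.

*Hypothesis 1.* Both $\|z\|^2$ and $\eta\langle z|O|z\rangle/(8\epsilon)$ are such weighted sums, with weights at most $1/\beta$. Taking $q=\pm\beta/8$ shows that both lie in $[3/4,5/4]$, except with probability $4e^{-\beta/64}\le\delta$. In that case $T>4\epsilon$. The test therefore accepts with probability at most $2\delta$.

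*Hypothesis 0.* Let $\mathcal E$ be the event that $\|z\|^2,\|z'\|^2\ge1-10\sqrt v$ and $|\langle z|O|z'\rangle|\le10\sqrt v$. All three variables have variance at most $v$, so $\Pr(\mathcal E)\ge0.97$. On $\mathcal E$ we have $T\le160\epsilon/\sqrt\beta\le2\epsilon$. Thus $\mathcal E$ holds and the test accepts with probability at least $0.9$.

### C.3. Final result: proof of Theorem 2

Each register in the first laboratory has the form $u+c\hat z$, where $u\in\mathrm{span}(|0\rangle,|1\rangle)$ and $c$ are fixed, and $|c|^2\le\eta$. Grouping the tensor product by the number $s$ of factors $\hat z$ gives

$$
\sum_s\sqrt{\omega_s}\,J_s\hat z^{\otimes s}.
$$

Here $\omega$ is a probability distribution with mean at most $\eta n$, and the $J_s$ are isometries. Neither depends on $z$. The second laboratory has a similar expansion with $\omega'_t$ and $J'_t$.

Both hypotheses and the event $\mathcal E$ are invariant under separate phase rotations of $z$ and $z'$. Averaging over these phases removes all cross terms. The acceptance probability becomes $\sum_{s,t}\omega_s\omega'_t\,a_{st}(z,z')$, where $a_{st}\in[0,1]$ is the acceptance probability on $J_s\hat z^{\otimes s}\otimes J'_t\hat z'^{\otimes t}$.

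Draw $(s,t)$ from $\omega\otimes\omega'$. By Markov's inequality, the conditions

$$
q:=s+t\le20\eta n,\qquad \mathbb E_1a_{st}\le20\delta,\qquad \mathbb E_0[a_{st}\mathbf 1_{\mathcal E}]\ge\tfrac12
$$

fail with probabilities at most $0.1$, $0.1$ and $0.2$. Fix a pair satisfying all three.

The acceptance operator of an LOCC protocol is separable. Hence $\|z\|^{2s}\|z'\|^{2t}a_{st}$ is a sum of terms $|g(z)|^2|g'(z')|^2$, with $g,g'$ homogeneous of degrees $s,t$. Applying Eq. (A3) to each term gives

$$
\mathbb E_1\big[\|z\|^{2q}a_{st}\big]\ge\mathbb E_0\big[\|z\|^{2s}\|z'\|^{2t}a_{st}\big]\ge\tfrac12(1-10\sqrt v)^q\ge\tfrac12e^{-20q\sqrt v}.\tag{C3}
$$

We claim that $q\sqrt v\ge\sqrt\ell/88$. We may assume $q^2v\le\ell$, which by Eq. (C1) implies $2q\max_x\pi_x\le1/2$. Equation (C2) then gives

$$
\mathbb E\|z\|^{4q}\le\mathbb Ee^{2q(\|z\|^2-1)}\le e^{4q^2v}.
$$

By Cauchy–Schwarz, the left side of Eq. (C3) is at most $e^{2q^2v}\sqrt{20\delta}$. It follows that

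$$
44\,q\sqrt{v\ell}\ge4q^2v+40q\sqrt v\ge\log\frac1{80\delta}\ge\frac\ell2 ,
$$

which proves the claim. Since $q\sqrt v\le20\eta n\sqrt v=160\epsilon n/\sqrt\beta$, we conclude that $n=\Omega(\sqrt{\beta\ell}/\epsilon)$. ∎

## Appendix D: Shadow Estimation of Bilinear Functions

### D.1. Estimation with a given anchor

**Lemma 6.** Let $Y$ be a $p$-anchor for $\psi$, and suppose the four batches in Eq. (6) satisfy Eq. (2) with $\nu\le p^2/400$. Put

$$
r=\max\{\|O\psi\|^2,\ \|O\phi\|^2,\ |\langle\phi|O|\psi\rangle|\}.
$$

If $\Lambda\ge1$ satisfies $r\le\Lambda p$ and $\nu B\le\Lambda^2p^2$, then with probability at least $0.98$,

$$
|\hat f-f|\le50\Lambda\sqrt{\nu+\nu^2D}.
$$

*Proof.* Rescale $Y$ so that $y=1$, and write $\hat f=P/Q$. Then $P$ and $Q$ are independent, with $\mathbb EP=f$, $\mathbb EQ=1$ and $\mathrm{Var}\,Q\le\nu/p^2$.

Expand each batch mean as its expectation plus its fluctuation. Terms containing different sets of fluctuations are orthogonal. By Eqs. (5) and (A1), the terms of $P$ containing only $\Delta_1$, only $\Delta_2$, or just these two have second moments at most $\nu r/p$, $\nu r/p$ and $\nu^2r/p^2$. The terms containing the fluctuation of $\bar\sigma$ contribute at most

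$$
\nu\,\mathbb E\|O\bar\rho_1Y\bar\rho_2\|_F^2\le\nu\Big(r+\frac{\nu B}p+\frac{\nu rD}p+\frac{\nu^2BD}{p^2}\Big).
$$

Using the hypotheses together with $|f|\le r$ and $r,p\le1\le B$, we obtain

$$
\mathbb E|P-fQ|^2=\mathrm{Var}\,P+|f|^2\,\mathrm{Var}\,Q\le6\Lambda^2(\nu+\nu^2D).
$$

Each of the events $|Q|<1/2$ and $|P-fQ|^2>600\Lambda^2(\nu+\nu^2D)$ has probability at most $0.01$. Outside them, the stated bound holds. ∎

### D.2. U-statistics of arbitrary order

Let $G$ be a $D\times D$ matrix of independent standard complex Gaussian entries. The next lemma replaces the enumeration of index coincidences in a U-statistic by a calculation with $G$.

**Lemma 7.** Let $\bar\rho_1,\dots,\bar\rho_m$ be independent and satisfy Eq. (2). For a complex multilinear, matrix-valued map $F$, set

$$
\hat F=\frac1{m!}\sum_{\pi\in S_m}F(\bar\rho_{\pi(1)},\dots,\bar\rho_{\pi(m)}),\qquad F_G=F(\rho+\tau G,\dots,\rho+\tau G),
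$$

where $\tau^2=e\nu/m$. Both have mean $F_0=F(\rho,\dots,\rho)$, and

$$
\mathbb E\|\hat F-F_0\|_F^2\le\mathbb E\|F_G-F_0\|_F^2 .
$$

*Proof.* We may take $F$ scalar and symmetric. Let $T_k$ be the $k$-linear form obtained by setting the last $m-k$ arguments equal to $\rho$. Write $\|T_k\|_2$ for the Euclidean norm of its coefficient array.

Expanding $\bar\rho_a=\rho+\Delta_a$ expresses $\hat F$ as an orthogonal sum over subsets of batches, which is Hoeffding's decomposition. Applying Eq. (2) to one argument at a time gives

$$
\mathrm{Var}\,\hat F\le\sum_{k=1}^m\binom mk\nu^k\|T_k\|_2^2 .
$$

On the other hand, $F_G=\sum_k\binom mk\tau^kT_k(G,\dots,G)$. By Wick's formula, the terms with $k\ge1$ are centered and orthogonal, and

$$
\mathrm{Var}\,F_G=\sum_{k=1}^m\binom mk^2k!\,\tau^{2k}\|T_k\|_2^2 .
$$

Finally, $\binom mkk!\ge(m!)^{k/m}\ge(m/e)^k$, so the second sum dominates the first term by term. ∎

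**Lemma 8.** Let the entries of $\Xi$ be polynomials of degree at most $j$ in the entries of $G$, without complex conjugates. For every fixed matrix $P$,

$$
\mathbb E\|PG\Xi\|_F^2\le(\|P\|_F^2+j\|P\|^2)\,\mathbb E\|\Xi\|_F^2 .
$$

*Proof.* It suffices to treat one column $\xi$. By unitary invariance of $G$, assume $P^\dagger P=\mathrm{diag}(c_x)$. In the inner product $\langle g,h\rangle=\mathbb E\,\bar gh$ on polynomials, multiplication by $G_{xy}$ is adjoint to the derivative $\partial_{xy}$. Hence

$$
\mathbb E\|PG\xi\|^2=\sum_{x,y,z}c_x\langle G_{xy}\xi_y,G_{xz}\xi_z\rangle
=\|P\|_F^2\,\mathbb E\|\xi\|^2+\sum_{x,y,z}c_x\langle\partial_{xz}\xi_y,\partial_{xy}\xi_z\rangle .
$$

By Cauchy–Schwarz, the last sum is at most

$$
\|P\|^2\sum_{x,y,z}\mathbb E|\partial_{xz}\xi_y|^2=\|P\|^2\sum_y\Big\langle\xi_y,\sum_{x,z}G_{xz}\partial_{xz}\xi_y\Big\rangle .
$$

The operator $\sum_{x,z}G_{xz}\partial_{xz}$ multiplies each homogeneous component by its degree, and these components are orthogonal. The expression is therefore at most $j\|P\|^2\,\mathbb E\|\xi\|^2$. ∎

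### D.3. Learning an anchor

**Lemma 9.** Let $0\preceq A\preceq I$, $\beta\ge\max\{1,\mathrm{Tr}A^2\}$ and $\alpha=\langle\psi|A|\psi\rangle>0$. Let $m$ be the least positive integer with $4^m\ge\beta$. There is an absolute constant $C_0$ such that, given $n\ge C_0\beta/\alpha^2$ shadows in $m$ batches of size $\lfloor n/m\rfloor$, the matrix in Eq. (7) is an $(\alpha/1600)$-anchor with probability at least $0.97$.

*Proof.* The matrix $Y$ is Hermitian, since taking the adjoint reverses each permutation. Lemma 7 applies with $\nu=6m/n$ and $\tau^2=6e/n$. As $4^m\le4\beta$, a large $C_0$ ensures

$$
\tau\le\kappa\alpha2^{-m},\qquad\kappa=1/400 .
$$

The Gaussian counterpart of $Y'=Y/\alpha^m$ is $Z_m$, where

$$
Z_0=A,\qquad Z_{j+1}=\alpha^{-1}A(\rho+\tau G)Z_j .
$$

Write $\|\Xi\|_*=(\mathbb E\|\Xi\|_F^2)^{1/2}$. For either $R=I$ or $R=\psi/\sqrt\alpha$, define

$$
u_j=\alpha^{-1/2}\|\psi^\dagger Z_jR\|_*,\qquad w_j=\|Z_jR\|_* .
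$$

Since $\|A\psi\|^2\le\alpha$, both choices give $u_0\le1$ and $w_0\le2^m$.

We have $\psi^\dagger(Z_{j+1}-Z_j)=(\tau/\alpha)\psi^\dagger AGZ_j$. Lemma 8 with $P=\psi^\dagger A$ yields

$$
\alpha^{-1/2}\|\psi^\dagger(Z_{j+1}-Z_j)R\|_*\le\kappa2^{-m}\sqrt{1+j}\;w_j.\tag{D1}
$$

Lemma 8 with $P=A$ yields, for $j<m$,

$$
w_{j+1}\le u_j+\kappa2^{-m}\sqrt{4^m+j}\;w_j\le u_j+w_j/2.\tag{D2}
$$

We prove by induction that $u_j\le2$ and $w_j\le4+2^{m-j}$ for $j\le m$. The bound on $w_{j+1}$ follows from Eq. (D2). The bounds on $w_0,\dots,w_j$ imply $w_i\le5\cdot2^{m-i}$, so the increments in Eq. (D1) up to step $j$ sum to at most

$$
5\kappa\sum_{i\ge0}(1+i)2^{-i}=20\kappa .
$$

Thus $u_{j+1}\le1+20\kappa\le2$, which closes the induction.

The choice $R=I$ gives $\|Z_m\|_*\le5$ and $\|\psi^\dagger Z_m\|_*\le2\sqrt\alpha$. For $R=\psi/\sqrt\alpha$, the summed increments give $\|\psi^\dagger Z_m\psi-\alpha\|_*\le20\kappa\alpha$. Applying Lemma 7 to these three multilinear maps, with $y'=\langle\psi|Y'|\psi\rangle$, we find

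$$
\mathbb E\|Y'\|_F^2\le25,\qquad \mathbb E\|Y'\psi\|^2\le4\alpha,\qquad \mathbb E|y'-\alpha|^2\le\alpha^2/400 .
$$

By Markov's inequality, with probability at least $0.97$ we have $\|Y'\|_F^2\le2500$, $\|Y'\psi\|^2\le400\alpha$ and $y'\ge\alpha/2$. These imply Eq. (5) with $p=\alpha/1600$. ∎

Computing $Y$ does not require knowing $\alpha$. Up to the factor $m!$, it results from the recursion

$$
Y_\emptyset=A,\qquad Y_S=\sum_{a\in S}A\bar\rho_aY_{S\setminus\{a\}}
$$

over the $2^m\le2\sqrt\beta$ subsets of batches.

### D.4. Upper bound in Theorem 3

Every stage below uses batches of $n$ fresh shadows, where $n$ is a large constant times the expression in braces in Eq. (8). Then $\sqrt{\nu+\nu^2D}$ is a small constant times $\epsilon$. It remains to meet the hypotheses of Lemma 6 with $\Lambda=\mathcal O(1)$.

*When $D\le B/\epsilon^2$.* Lemma 9 with $A=I$ and $\beta=D$ gives an anchor with $p=1/1600$. Since $r\le1$, $\nu B\le1$ and $\nu\le p^2/400$, Lemma 6 applies with $\Lambda=1600$.

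*When $B/\epsilon^2<D$.* Put $A=|O|$, $\alpha=\langle\psi|A|\psi\rangle$ and $\alpha'=\langle\phi|A|\phi\rangle$. Then

$$
\|O\psi\|^2\le\alpha,\qquad \|O\phi\|^2\le\alpha',\qquad |f|\le|\langle\phi|O|\psi\rangle|\le\sqrt{\alpha\alpha'} .
$$

By Eq. (2), sample means estimate both $\alpha$ and $\alpha'$ within $\epsilon/4$ with probability at least $0.98$. If both estimates are at most $3\epsilon/4$, then $|f|\le\epsilon$, and we output zero.

Otherwise we may assume that the estimate of $\alpha$ is the larger one, because exchanging the states conjugates $f$. Then $\alpha\ge\epsilon/2$ and $\alpha'\le\alpha+\epsilon/2\le2\alpha$. Lemma 9 with $\beta=B$ gives an anchor with $p=\alpha/1600$. We have $r\le2\alpha$, $\nu B\le\alpha^2$ and $\nu\le p^2/400$, so Lemma 6 applies with $\Lambda=3200$.

In both cases the error is at most $\epsilon$ with probability above $0.9$. Replacing $\epsilon$ by $\epsilon/2$ and taking medians proves Eq. (8). ∎

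### D.5. Lower bound in Theorem 3

First take $O=|0\rangle\langle0|$, and let $\rho,\sigma$ be the projectors onto $\psi^R,\phi^R$. Then

$$
\mathrm{Tr}(O\rho\sigma)=\tfrac14\big(1+\langle\psi|\phi\rangle\big).
$$

Theorem 2, for the overlap with $d=D-1$ and precision $4\epsilon$, gives $n=\Omega(\epsilon^{-2}+\sqrt D/\epsilon)$.

For the remaining term, take $\sigma=\rho$ and $\psi=\sum_x\pm\sqrt{q_x}\,|x\rangle$. The signs are independent and uniform, and $q$ is a probability vector. We compare the law of the $2n$ measurement records with their law for the state $I/D$.

One record has likelihood ratio $R_\psi=D|\langle b|U|\psi\rangle|^2$. Since the Clifford group is a 2-design, expectation under $I/D$ gives

$$
\mathbb E\,R_\psi R_{\psi'}=\frac D{D+1}\big(1+|\langle\psi|\psi'\rangle|^2\big)\le e^{|\langle\psi|\psi'\rangle|^2}.
$$

For independent $\psi,\psi'$, the overlap $Z=\sum_x\pm q_x$ satisfies $\mathbb Ee^{tZ}\le e^{t^2s/2}$, where $s=\sum_xq_x^2$. With a real standard Gaussian $g$, the $\chi^2$-divergence therefore obeys

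$$
1+\chi^2\le\mathbb Ee^{2nZ^2}=\mathbb Ee^{2\sqrt n\,gZ}\le\mathbb Ee^{2nsg^2}=(1-4ns)^{-1/2}
$$

whenever $4ns<1$. If $ns\le0.01$, the total variation distance is at most $\tfrac12\sqrt{\chi^2}<0.08$.

Let $O$ project onto $k=\min\{\lfloor B\rfloor,D/2\}\ge B/2$ basis states. Choose $q$ uniform within this set and uniform within its complement, with total weight either $0$ or $3\epsilon$ on the set. In both cases,

$$
s\le\frac{18\epsilon^2}B+\frac2D\le\frac{20}{\min\{D,B/\epsilon^2\}} .
$$

If $n\le\min\{D,B/\epsilon^2\}/2000$, the two data distributions are within total variation distance $0.16$. Their targets are $0$ and $3\epsilon$, so a successful estimator would require distance at least $1/3$. ∎

## Appendix E: Adaptive Estimation

### E.1. Concentrating the state on a subspace

Set $J=\lfloor\sqrt L\rfloor-1\ge1$, and define

$$
d_0=D,\qquad d_{j+1}=2^{j-J}d_j\quad(0\le j<J).
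$$

These are powers of two, and $d_J=D\,2^{-J(J+1)/2}\ge\sqrt D\ge4$. We construct nested subspaces $V_j$ of dimension $d_j$, starting from the whole space. Let $P_j$ be their projectors, and let $w_j=\|P_j\psi\|^2$.

In round $j$, choose a Haar-random orthonormal basis $\{e_x\}$ of $V_j$. Measure copies of $\psi$ with the projectors $|e_x\rangle\langle e_x|$ and $I-P_j$ until $h=d_{j+1}$ outcomes have fallen in $V_j$. Let $V_{j+1}$ be the span of the observed basis vectors. If some were repeated, add the unobserved basis vectors of lowest index until the dimension is $h$.

Condition on the earlier rounds. The vector $(|\langle e_x|\psi\rangle|^2/w_j)_x$ has the Dirichlet distribution with all parameters one. Given the observed counts $n_x$, its parameters become $1+n_x$. They sum to $2h$ on the retained indices and to $d_j-h$ on the others. Therefore

$$
\frac{w_{j+1}}{w_j}\sim\mathrm{Beta}(2h,\,d_j-h),\qquad \mathbb E\Big[\frac{w_j}{w_{j+1}}\,\Big|\,\text{earlier rounds}\Big]=\frac{d_j+h-1}{2h-1}.
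$$

In particular, every $w_j$ is almost surely positive.

Put $T_j=d_j\,\mathbb E[1/w_j]$, so that $T_0=D$. Then

$$
\frac{T_{j+1}}{T_j}\le\frac12\Big(1+\frac h{d_j}\Big)\frac{2h}{2h-1}\le\frac12\exp\Big(2^{j-J}+\frac1{d_{j+1}}\Big).
$$

The exponents sum to at most $1+2/d_J\le3/2$ over all rounds. Hence

$$
T_j\le5D\,2^{-j}.\tag{E1}
$$

Round $j$ uses $d_{j+1}\mathbb E[1/w_j]=2^{j-J}T_j\le5D\,2^{-J}$ copies in expectation.

### E.2. Final result: proof of Theorem 4

Identify $V_J$ with a register of $\log_2d_J$ qubits. On further copies, measure $\{P_J,I-P_J\}$ and, upon outcome $P_J$, take a Clifford shadow within $V_J$. Collecting $\lceil C_0d_J\rceil$ shadows of $P_J\psi/\sqrt{w_J}$ uses $\mathcal O(T_J)$ copies in expectation.

The expected cost so far is $\mathcal O(JD\,2^{-J})$. We abort if the cost exceeds 100 times this bound, which happens with probability at most $0.01$.

By Lemma 9 with $A=I$ on $V_J$, these shadows yield a $(1/1600)$-anchor $Y$ for $P_J\psi/\sqrt{w_J}$ with probability at least $0.97$. Extend $Y$ by zero outside $V_J$. Passing to $\psi$ multiplies both $y$ and $\|Y\psi\|^2$ by $w_J$, so $Y$ is a $(w_J/1600)$-anchor for $\psi$.

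Equation (E1) gives $\mathbb E[1/w_J]\le5\cdot2^{J(J-1)/2}$. Except with a further probability $0.01$, the matrix $Y$ is therefore a $p$-anchor with

$$
p=\frac{2^{-J(J-1)/2}}{8\cdot10^5}.
$$

Now use Eq. (6) with batches of $\lceil CD\,2^{-J}\rceil$ Clifford shadows on the whole space, where $C\ge3$. Then $\nu D\le3\cdot2^J/C\le2^J$, so $\Lambda=2^{J/2}/p$ satisfies both conditions on $\Lambda$ in Lemma 6 for every $O$. Since $J^2+2J\le L$,

$$
\Lambda^2(\nu+\nu^2D)\le\frac{2^{2J+1}\nu}{p^2}=\mathcal O\Big(\frac{2^{J^2+2J}}{CD}\Big)=\mathcal O\Big(\frac{\epsilon^2}C\Big).
$$

For a large constant $C$, this also gives $\nu\le p^2/400$, and Lemma 6 bounds the error by $\epsilon/2$. The failure probabilities sum to at most $0.07$. The cost is

$$
\mathcal O(JD\,2^{-J})=\mathcal O\big(D\sqrt L\,2^{-\sqrt L}\big),
$$

and no measurement depends on $O$ or on the other state. Taking medians completes the proof. ∎

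## References

[1] H. Ren, Y. Zhang, W. M. Billings, R. Tomann, N. V. Tkachenko, M. Head-Gordon, and K. B. Whaley, *An error mitigated non-orthogonal quantum eigensolver via shadow tomography*, arXiv:2504.16008.

[2] U. Baek et al., *Say NO to optimization: A nonorthogonal quantum eigensolver*, PRX Quantum **4**, 030307 (2023).

[3] H.-Y. Huang, R. Kueng, and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. **16**, 1050 (2020).

[4] Z. Zhang, J. Ren, and X. Yuan, *Nonorthogonal variational quantum simulation for quantum chemistry*, arXiv:2609.29337.

[5] H. Ren, Y. Zhang, T. Scharnhorst, and K. B. Whaley, *Towards Heisenberg scaling: Measurement-efficient non-orthogonal quantum eigensolver*, arXiv:2606.01589.

[6] D. Grier, H. Pashayan, and L. Schaeffer, *Sample-optimal classical shadows for pure states*, Quantum **8**, 1373 (2024).

[7] A. Anshu, Z. Landau, and Y. Liu, *Distributed quantum inner product estimation*, STOC 2022, arXiv:2111.03273.

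[8] S. Arunachalam and L. Schatzki, *Distributed inner product estimation with limited quantum communication*, arXiv:2410.12684.

[9] W. J. Huggins et al., *Unbiasing fermionic quantum Monte Carlo with a quantum computer*, Nature **603**, 416 (2022).

[10] J. Park, C. C. D. Frink, and M. Otten, *CANOE: Classically assisted non-orthogonal eigensolver*, arXiv:2603.13188.

[11] *Optimal fermionic overlap estimation without classical shadows*, arXiv:2612.51129.

[12] S. B. Hopkins and D. Steurer, *Efficient Bayesian estimation from few samples: Community detection and related problems*, FOCS 2017.

[13] X. Song, *Batched and complete U-statistics for trace-polynomial estimation from classical shadows*, arXiv:2608.22962.

[14] S. Senge, *LAIF: Autoresearch for the rest of us*, arXiv:2612.01141, Sec. 10.30.36.

[15] G. Cho and D. Kim, *Shadow bootstrapping: Nearly minimal-setting pure-state tomography with shallow Clifford measurements*, arXiv:2611.06073.

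[16] G. Lugosi and S. Mendelson, *Sub-Gaussian estimators of the mean of a random vector*, Ann. Statist. **47**, 783 (2019).

[17] B. Beauzamy, E. Bombieri, P. Enflo, and H. L. Montgomery, *Products of polynomials in many variables*, J. Number Theory **36**, 219 (1990).

[18] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. **41**, 1704 (2012).

[19] N. Srivastava and R. Vershynin, *Covariance estimation for distributions with $2+\varepsilon$ moments*, Ann. Probab. **41**, 3081 (2013).

[20] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.
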